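# Log-Concave Sampling under Growth Assumptions Alone: Subquadratically Many Gradients Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider sampling from a density $e^{-f}$ on $\mathbb R^d$ when $f$ is convex and only crude bounds on its growth are known. We assume no smoothness, strong convexity, warm start or isotropic position. We give an algorithm that uses $\tilde O(d^{15/8})$ first-order queries, or $\tilde O(d^{23/8})$ evaluations of $f$, with polylogarithmic dependence on the accuracy and on the growth constants. The same bounds hold for an arbitrary convex body given by a separation or membership oracle. Earlier methods of this generality first estimate the covariance from at least $d$ samples, at a cost of at least $d^3$ evaluations. Our method builds a rough preconditioner from localized versions of the target, each of which can be sampled with far fewer than $d$ gradients.

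## 1 Introduction

Guarantees for gradient-based samplers usually assume that the potential lies between two quadratics. Thin-tailed targets violate the upper bound, and targets with flat directions violate the lower bound. Convex optimization needs neither: cutting-plane methods minimize any convex function with $\tilde O(d)$ gradients, and the scale of the problem enters only through a logarithm. This paper asks how much sampling costs in the same generality.

### 1.1 Problem set up and related work

The task is to draw one point whose law is within $\epsilon$ in total variation of $\pi\propto e^{-f}$.

Khribch, Deligiannidis and Paulin [1] treat strongly convex potentials whose gradient grows like $|x|^{\alpha-1}$. Their algorithm MAO combines an optimization step with a Metropolis chain, for which they give a mixing bound $\tilde O(d^{\alpha-1})$. They ask whether one can drop strong convexity and rely on growth assumptions.

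Much is known when the target is already well scaled. At condition number 2, $d^{o(1)}$ gradients suffice for constant accuracy [2]. For a nearly isotropic log-concave target, $\tilde O(d^{5/2})$ evaluations suffice from a cold start [3].

For arbitrary targets, the classical bound is $\tilde O(d^4)$ evaluations [4]. It was improved to $\tilde O(d^{7/2})$ in [5, 6], and [7] gives the most recent bounds for the rounding step on which these results rest. The known lower bounds are of order $d$ for gradients [8] and nearly $d^2$ for membership queries [9].

### 1.2 On rounding and initialization

The general-purpose methods first *round* the target, which means that they estimate its covariance up to a constant factor. They use at least $d$ samples for this, each costing about $d^2$ evaluations. Even a sampler using only $d$ gradients per sample would spend $d^2$ gradients on this route. To our knowledge, no bound below $d^3$ evaluations or $d^2$ gradients has been published for the first sample from an arbitrary convex body.

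### 1.3 Contributions

We go below both thresholds by a factor $d^{1/8}$. The proof has three parts.

1. A billiard samples a Gaussian restricted to a convex set from a cold start. It lets us work with a preconditioner that is off by a factor of about $d^{3/8}$.
2. We obtain such a preconditioner from the covariances of *posteriors* of the target under Gaussian observations. Whenever a steep supporting hyperplane obstructs the billiard, we observe the hidden sample along its normal. The resulting posteriors cost only $\tilde O(d^{7/8})$ queries per sample.
3. The observations must not reveal so much that the posteriors lose the shape of the target. We ensure this with only $\tilde O(\sqrt d)$ expensive samples.

Parts 2 and 3 are the main new ideas.

The billiard is a variant of exact Hamiltonian Monte Carlo for truncated Gaussians [10], with bounces as in [11]. Its analysis borrows from Lu [12] the idea of testing a kinetic equation against an optimal transport map. Reflected dynamics are also used in [7, 13]. Adaptive Gaussian observations are a form of Eldan's stochastic localization [14]. Growing an inscribed ellipsoid in stages follows [5], and we count hyperplanes by a determinant, as in ellipsoid methods.

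## 2 Background

### 2.1 Terminology and assumptions

Let $d\ge2$, $R\ge2$ and $\epsilon\in(0,1/2)$. We write $\mathbb B$ for the unit ball, $|u|_A=(u^\top Au)^{1/2}$, and $\gamma$ for the standard Gaussian measure. The letter $C$ denotes universal constants. We consider two kinds of target.

**(A)** $\pi\propto \mathbf 1_Ke^{-\ell}$. Here $K$ is a convex body with $\mathbb B\subset K\subset R\mathbb B$, and $\ell$ is a known linear function that varies by at most $10d\log(4/\epsilon)$ on $K$. A *separation query* at $x$ either confirms that $x\in K$ or returns a hyperplane separating $x$ from $K$.

**(B)** $\pi\propto e^{-f}$. Here $f:\mathbb R^d\to[0,\infty)$ is convex, $f\le d$ on $\mathbb B$, and $f>2d$ outside $R\mathbb B$. A *first-order query* returns $f(x)$ and a subgradient.

We work in real arithmetic. Put $L=\lceil C_0\log(dR/\epsilon)\rceil$, where $C_0$ is a large universal constant. The notation $\tilde O$ hides powers of $L$. "With high probability" (w.h.p.) means with probability $1-e^{-\Omega(L)}$. We take union bounds over $\mathrm{poly}(dL)$ such events without comment.

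**Cuts and frames.** For $c$ in the interior of $K$, a *cut at $c$* is a vector $a$ with $\langle a,x-c\rangle\le1$ on $K$. The gauge about $c$ is $G_c(x)=\max_a\langle a,x-c\rangle$, where the maximum is over cuts at $c$.

Bisection along the ray from $c$ through $x$, followed by one separation query, gives a cut attaining this maximum up to an error $\eta$. All relevant lengths below, and $\eta$ itself, are $e^{\pm O(L)}$. So this takes $O(L)$ queries.

A *frame* is a pair $(c,M)$ with $M\succ0$ and $c+M^{1/2}\mathbb B\subset K$.

### 2.2 Facts on log-concave measures

Let $X$ be log-concave with mean $m$ and covariance $\Sigma$.

- **(F1)** A real log-concave $Y$ satisfies $\mathbb P(|Y-\mathbb EY|>t\,\mathrm{sd}(Y))\le e^{1-t}$ and $\mathrm{sd}(Y)\le\sup Y-\mathbb EY$. In particular, the support of $X$ contains $m+\Sigma^{1/2}\mathbb B$.
- **(F2)** If the potential minus $|x|_B^2/2$ is convex, then $\Sigma\preceq B^{-1}$ (Brascamp–Lieb). If $B=I$, the law $\mu$ of $X$ also satisfies $W_2^2(\cdot,\mu)\le2\,\mathrm{KL}(\cdot\|\mu)$ (Talagrand).
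- **(F3)** $\mathbb P\big(|X-m|_{\Sigma^{-1}}>C(\sqrt d+u)\big)\le e^{-u}$ for $u\ge0$ [15].
- **(F4)** $\mathrm{Var}\,h(X)\le C\log d\,\|\Sigma\|\,\mathbb E|\nabla h(X)|^2$ for smooth $h$ [16].
- **(F5)** Suppose that $m=0$ and $\Sigma=I$, and let $\xi\sim\gamma$. For the gauge $G$ of any convex body with $0$ in its interior, $\mathbb EG(X)$ and $\mathbb EG(\xi)$ agree up to a factor $C(\log d)^C$. The upper bound is due to Eldan and Lehec [17] and the lower bound to Bizeul and Klartag [18], both combined with [16].

We also use the following consequence of the matrix Chernoff inequality [19].

- **(F6)** If $S_1,\dots,S_n$ are i.i.d. with $0\preceq S_i\preceq\beta I$ and $n\ge L$, then w.h.p. $\frac1n\sum_iS_i+\frac{L\beta}{n}I\succeq\frac12\mathbb ES_1$.

## 3 The Algorithm

We describe the algorithm under (A). Its parameters are
$$\tau_0=d^{-1/8},\qquad \sigma=L^{10}d^{3/8},\qquad s_0=L^3\sqrt d\,\sigma .$$
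For a nonnegative quadratic $r$, let $\nu_r\propto\mathbf 1_Ke^{-\ell-r}$. Put
$$r_{y,M}(x)=|x-y|^2_{M^{-1}}/(2s_0^2).$$

The subroutine $\mathrm{Round}(K;c,M,y)$, constructed in Section 5.5, replaces the frame $(c,M)$ by one adapted to $\nu_{r_{y,M}}$. Samples from $\nu_r$ come from the subroutine Draw of Section 5.4.

**Algorithm 1.** Start from $(c,M)=(0,I)$.

1. **Growth step.** For $j=1,\dots,\lceil\log_2R\rceil$, set $(c,M)\leftarrow\mathrm{Round}(K\cap2^j\mathbb B;c,M,c)$.
2. **Centering step.** Set $y=c$. Repeat $L$ times: draw $y'\sim\nu_{r_{y,M}}$, set $(c,M)\leftarrow\mathrm{Round}(K;c,M,y)$, and set $y\leftarrow y'$.
3. **Accept-reject step.** Draw $x\sim\nu_{r_{y,M}}$ and output it with probability $\min\{1,e^{r_{y,M}(x)-1}\}$. Repeat on rejection.

## 4 Main Results

**Theorem 1.** *Under (A), one can sample within total variation $\epsilon$ of $\pi$ using*
$$d^{15/8}\,\mathrm{polylog}(dR/\epsilon)$$
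*separation queries, or $d^{23/8}\,\mathrm{polylog}(dR/\epsilon)$ membership queries. The number of arithmetic operations is polynomial in $d$ and $\log(R/\epsilon)$.*

Taking $\ell=0$ gives the uniform distribution on an arbitrary convex body.

**Theorem 2.** *Under (B), the same conclusion holds with $\tilde O(d^{15/8})$ first-order queries, or $\tilde O(d^{23/8})$ evaluations of $f$.*

Both rest on the following guarantee for Round.

**Proposition 3.** *Let $(c,M)$ be a frame such that $K$ has diameter at most $2\sigma dL^2$ in the norm $|\cdot|_{M^{-1}}$, and let $y\in K$. With $\tilde O(d^{15/8})$ separation queries in expectation, Round returns w.h.p. a frame $(c',M')$ such that*
$$\mathrm{Cov}(\nu_{r_{y,M}})\preceq\sigma^2M',$$
*and $K$ has diameter at most $\sigma dL^2$ in the norm $|\cdot|_{M'^{-1}}$.*

**Discussion of the bounds.** The exponent balances three costs:

- $\tilde O(1)$ samples of $\nu_{r_{y,M}}$, at cost $d^{3/2}\sigma$ each;
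- $\tilde O(d/(\sigma\tau_0)^2)$ weakly localized samples, at cost $d\sigma$ each;
- $\tilde O(d)$ strongly localized samples, at cost $d\tau_0$ each.

**Thin-tailed potentials.** Let $f$ belong to the class $\mathcal E(\alpha,m)$ of [1]. Thus $f$ is $m$-strongly convex, $f(0)=\min f=0$, and $|\nabla f(x)|\le K_1(1+|x|^{\alpha-1})$. After a dilation, (B) holds with $R=2+2\max\{1,2K_1\}\sqrt{d/m}$. The bound of Theorem 2 is therefore independent of $\alpha$ and polylogarithmic in $K_1$ and $1/m$. No bound on the Hessian is used.

## 5 Proofs

We begin with two preliminary lemmas. We then construct Draw and Round, and finally prove the theorems.

### 5.1 Widths and deep points

**Lemma 4.** *Let $\mu\propto\mathbf 1_Ke^{-q}$ be log-concave with mean $m$ and covariance $\Sigma$.*

*(a) If $q$ varies by at most $D$ on $K$, then $K$ has diameter at most $C(d+D)$ in $|\cdot|_{\Sigma^{-1}}$.*

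*(b) Let $b$ be the average of $L^{C}$ independent samples of $\mu$. W.h.p., every cut $a$ at $b$ satisfies $a^\top\Sigma a\le4$.*

*Proof.* (a) Let $w$ be the length of the range of $\langle u,\cdot\rangle$ on $K$. Choose $x\in K$ with $|\langle u,x-m\rangle|\ge w/2$. The set $x+\frac14(K-x)$ has mass at least $4^{-d}e^{-D}$, and $|\langle u,\cdot-m\rangle|\ge w/4$ on it. By (F1), $w\le C(d+D)|u|_\Sigma$.

(b) We have $\mathbb EG_m(X)\le1$. A normalized sum of $n$ centered samples is log-concave with covariance $\Sigma$. Applying (F5) twice shows that the average of $n$ samples has expected gauge at most $C(\log d)^C/\sqrt n$. Choose $n$ to make this at most $1/4$, and average $L$ such groups. Their gauges lie in $[0,1]$, so convexity and Hoeffding's inequality give $G_m(b)\le1/2$ w.h.p.

For a cut $a$ at $b$, let $h=\max_K\langle a,\cdot-m\rangle$. Then $h\le1+\langle a,b-m\rangle\le1+h/2$. Hence $h\le2$, and (F1) gives the claim. ∎

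### 5.2 Gaussian observations

An *observation* of a hidden point $X\sim\nu_r$ along a vector $w$ is $o=\langle w,X\rangle+\xi$, with fresh $\xi\sim N(0,1)$. The posterior is $\nu_{r'}$ with $r'=r+\frac12(o-\langle w,\cdot\rangle)^2$.

An *experiment* is a sequence of observations of bounded length. Each $w$, and the decision to stop, may depend on earlier observations and on independent randomness. The *precision* of the experiment is $\sum ww^\top$. Any prescribed positive semidefinite precision can be realized with $d$ observations.

Put $H=dL^{10}$. The mass gained by softening the boundary of $K$ is measured by
$$\varrho(r,c)=\int_{\mathbb R^d}e^{-\ell-r-H(G_c-1)_+}\Big/\int_Ke^{-\ell-r}.$$

**Lemma 5.** *Let $\Sigma=\mathrm{Cov}(\nu_r)$.*

*(a) If the precision of an experiment is always at most $t\Sigma^{-1}$, where $t\ge1$, then the posterior covariance $\Sigma'$ satisfies $\mathbb E\Sigma'\succeq\Sigma/(Lt)$.*

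*(b) For fixed $c$, the quantity $\varrho(r',c)$ is a martingale along any experiment.*

*(c) If $r(c)\le dL^2$, then $\varrho(r,c)\le2$.*

*Proof.* (a) Assume $\Sigma=I$. Append observations that bring the precision to exactly $tI$. This can only decrease $\mathbb E\Sigma'$.

The posterior is now proportional to $\nu_r(x)e^{-t|x-Y|^2/2}$, where $tY=\sum wo=tX+\sum w\xi$. Given $X$, the last sum has conditionally Gaussian increments with total covariance $tI$. By the exponential martingale, its law is $N(0,tI)$. So $Y$ is log-concave with covariance at most $2I$.

The Jacobian of $\mathbb E[X|Y]$ with respect to $Y$ is $t\Sigma'$, and $t\Sigma'\preceq I$ by (F2). For a unit vector $u$, (F4) gives
$$1=\mathbb E\,u^\top\Sigma'u+\mathrm{Var}\langle u,\mathbb E[X|Y]\rangle\le(1+Ct\log d)\,\mathbb E\,u^\top\Sigma'u .$$

(b) Let $\tilde\nu$ be the measure in the numerator of $\varrho$, and let $p(o|x)$ be the likelihood. The new ratio is $\int p(o|x)\,d\tilde\nu\big/\int_Kp(o|x)\,d\tilde\nu$. The density of $o$ is $\int_Kp(o|x)\,d\tilde\nu/\tilde\nu(K)$. Integrating the product over $o$ gives the old ratio.

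(c) Let $q=\ell+r$, so that $q(c)-q(x)\le2dL^2$ on $K$. For $u\ge0$, convexity gives
$$q(x+u(x-c))\ge q(x)-u\,(q(c)-q(x)).$$
Hence $\int_{\{G_c\le1+u\}}e^{-q}\le e^{3dL^2u}\int_Ke^{-q}$. Integrate against $He^{-Hu}du$. ∎

### 5.3 A billiard from a cold start

**Lemma 6.** *Let $L^4\sqrt d\le\Gamma\le e^L$. Let $\phi:\mathbb R^d\to[0,\infty)$ be convex and 1-Lipschitz, with $\phi(0)\le\Gamma/100$. Suppose that a query at $x$ returns an affine minorant of $\phi$ that is within $\eta$ of $\phi$ at $x$, for a sufficiently small $\eta=e^{-O(L)}$. Then $\tilde O(\Gamma)$ queries suffice to sample within total variation $e^{-L}$ of $\gamma$ conditioned on*
$$\mathcal C=\{(x,\zeta)\in\mathbb R^{d+1}:\zeta\ge\Gamma+\phi(x)\}.$$

*Proof.* Write $z=(x,\zeta)$ and $\psi(z)=\Gamma+\phi(x)-\zeta$. Start uniformly in the unit ball around $(0,1.02\Gamma)$, on which $\psi\le-1$.

We run $O(L)$ epochs. An epoch uses the wall potential $W=\Lambda\psi_+$. The slope $\Lambda$ is multiplied by $2/3$ after each epoch. It starts at $e^{O(L)}$, large enough to remain above $e^{10L}$.

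We then choose a noise level $\theta$, a time step $\delta$, and $\eta\le\delta^3/\Lambda$, in that order. Each is $e^{-O(L)}$ and sufficiently small. Below, $O(\delta)$ and $O(\delta^2)$ hide polynomials in $\Lambda$, $1/\theta$, the elapsed time and the norm of the state. The signs $\approx$ and $\lessapprox$ allow additive errors $O(e^{-4L})$.

**One epoch.** At a point $z$, the oracle yields an affine minorant of $W$ that is tight up to $\delta^3$. Its slope $g$ is either $0$ or $\Lambda(a,-1)$ with $|a|\le1$.

Define $\beta(u)=u$ for $u\ge1$, and define it on $(0,1)$ by
$$e^{-u^2/2}+e^{-\beta(u)^2/2}=1+e^{-1/2}.$$
This involution preserves the measure $ue^{-u^2/2}du$, and $u+\beta(u)\ge0.88$.

Draw $v_0\sim\gamma$. One step from $(z_j,v_j)$ has two parts.

- *Bounce.* With probability $p_j=\min\{1,\delta\langle g_j,v_j\rangle_+\}$, replace the component $u>0$ of $v_j$ along $g_j$ by $-\beta(u)$. Call the resulting velocity $v_j'$.
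- *Rotate.* Set $z_{j+1}=z_j\cos\delta+v_j'\sin\delta$ and $v_{j+1}=v_j'\cos\delta-z_j\sin\delta$.

Stop at an independent index $J\ge0$ with $\mathbb P(J=j)\propto(1+\delta/2)^{-j}$. Return $\tilde z=z_J+\theta\xi$, where $\xi\sim\gamma$.

**Number of bounces.** Suppose that $N$ bounces occur up to time $t=j\delta$. Let $U_0$ and $U$ be the initial and the largest values of $|(z,v)|$. A bounce raises $|(z,v)|^2$ by at most 1 and raises the vertical velocity by at least $1/2$. A rotation preserves $|(z,v)|$ and changes the vertical velocity by at most $\delta U$. Therefore
$$U^2-U_0^2\le N\le2(2+t)U,\qquad\text{so}\qquad U\le U_0+2(2+t).\tag{1}$$
This bounds all the moments hidden in the $O(\delta)$ notation. With probability $1-e^{-2L}$, it also gives $U\le1.1\Gamma$ in all epochs and $\tilde O(\Gamma)$ bounces in total.

**Free energy.** Define
$$\mathcal F_\Lambda(\rho)=\mathrm{KL}(\rho\|\gamma)+\Lambda\,\mathbb E_\rho\psi_++\log\gamma(\mathcal C).$$
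Initially $\mathcal F_\Lambda\le C\Gamma^2$. The function $u\mapsto\log\gamma(\psi\le u)$ is concave, nonpositive, and at least $-C\Gamma^2$ at $u=-1$. Its slope on $u\ge0$ is thus at most $C\Gamma^2$. It follows that $\mu_\Lambda\propto e^{-W}\gamma$ gives $\mathcal C$ mass at least $1-C\Gamma^2/\Lambda$, and that $\mathcal F_\Lambda\approx\mathrm{KL}(\cdot\|\mu_\Lambda)$.

Let $\rho_0$ and $\rho_1$ be the laws of $z_0$ and $\tilde z$. We claim that
$$\mathcal F_{2\Lambda/3}(\rho_1)\lessapprox\tfrac56\,\mathcal F_\Lambda(\rho_0).\tag{2}$$
After $O(L)$ epochs, (2) and Pinsker's inequality give total variation error $O(e^{-2L})$.

**Entropy balance.** Fix $z_j$ and $g_j$. The bounce sends $\gamma(dv)$ to $(1-[\delta\langle g_j,v\rangle])\gamma(dv)$, where $[\cdot]$ denotes clipping to $[-1,1]$. By data processing, it increases the relative entropy with respect to $\gamma\otimes\gamma$ by at most $-\delta e_j$, where $e_j=\mathbb E\langle g_j,v_j'\rangle$. The rotation preserves this relative entropy.

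The minorant at $z_{j+1}$ gives
$$W(z_{j+1})-W(z_j)\le\delta\langle g_{j+1},v_{j+1}\rangle+O(\delta^2).$$
A bounce has probability $O(\delta)$, so the right side has expectation $\delta e_{j+1}+O(\delta^2)$. Summing over the steps, we obtain
$$\mathrm{KL}(\mathrm{law}(z_j,v_j)\|\gamma\otimes\gamma)+\mathbb EW(z_j)\le\mathrm{KL}(\rho_0\|\gamma)+\mathbb EW(z_0)+O(\delta).\tag{3}$$

Let $\mathcal K=\mathbb E\,\mathrm{KL}(\mathrm{law}(v_J|z_J)\|\gamma)$. Average (3) over $J$, using convexity and the chain rule. Adding the noise $\theta\xi$ increases differential entropy and barely changes the other terms. Hence
$$\mathcal F_\Lambda(\rho_1)+\mathcal K\lessapprox\mathcal F_\Lambda(\rho_0).\tag{4}$$

**Transport estimate.** Let $\mu$ be $\gamma$ conditioned on $\mathcal C\cap C\Gamma\mathbb B$. For large $C$ this truncation is negligible. Let $\nabla\varphi$ be the Brenier map from $\rho_1$ to $\mu$, and set
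$$\Psi(z)=\tfrac12|z|^2-\mathbb E\varphi(z+\theta\xi),\qquad T(z)=\mathbb E\nabla\varphi(z+\theta\xi),\qquad\Xi(z,v)=\langle v,z-T(z)\rangle .$$
The map $T$ takes values in $\mathcal C$, and its first two derivatives are bounded by $\mathrm{poly}(\Gamma/\theta)$.

Since $W(T(z))=0$, the minorant property gives $\langle g,z-T(z)\rangle\ge-\delta^3$. Thus a bounce increases $\Xi$ by at most $O(\delta^2)$.

For any sequence $A_j$ of polynomial growth, the law of $J$ gives $\mathbb E[A_{J+1}-A_J]=\frac\delta2\mathbb E[A_J-A_0]$. Apply this to $\Psi$ and to $\Xi$, expand the rotation to first order, and use $\mathbb E\Xi(z_0,v_0)=0$. The result is
$$\tfrac14\mathbb E[\Psi(z_J)-\Psi(z_0)]\approx\tfrac12\mathbb E\,\Xi(z_J,v_J)\lessapprox\mathbb E\big[v_J^\top(I-\nabla T(z_J))v_J-\langle z_J,z_J-T(z_J)\rangle\big].\tag{5}$$

We bound the two terms on the right. The variational formula for relative entropy gives
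$$\mathbb E\,v_J^\top(I-\nabla T(z_J))v_J\le2\mathcal K-\mathbb E\log\det\nabla T(z_J).$$
The matrix $\nabla T$ dominates the Gaussian average of the Alexandrov Hessian of $\varphi$. Concavity of $\log\det$ and the Monge–Ampère equation [20] then give
$$\mathbb E\log\det\nabla T(z_J)\ge\mathbb E\log\det\nabla^2\varphi(\tilde z)=\mathsf h(\mu)-\mathsf h(\rho_1),$$
where $\mathsf h$ is differential entropy. For the second term,
$$\mathbb E\langle z_J,z_J-T(z_J)\rangle=\mathbb E\langle z_J,z_J-\nabla\varphi(\tilde z)\rangle\ge\tfrac12\mathbb E|z_J|^2-\tfrac12\mathbb E_\mu|z|^2 .$$
So the right side of (5) is $\lessapprox2\mathcal K-\mathcal F_0(\rho_1)$.

By Kantorovich duality, the left side of (5) is at least $-\frac18W_2^2(\mathrm{law}(z_0+\theta\xi),\mu)$. By (F2) for $\mu_\Lambda$ and the triangle inequality, this squared distance is $\lessapprox4\mathcal F_\Lambda(\rho_0)$. Therefore
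$$\mathcal F_0(\rho_1)\lessapprox2\mathcal K+\tfrac12\mathcal F_\Lambda(\rho_0).$$
Adding twice (4) and dividing by 3 proves (2).

**Simulation.** It remains to jump from one bounce to the next with $O(L)$ queries. Divide time into windows of length about $1/100$. By (3), $\mathbb EW\le C\Gamma^2$. So, with probability $1-e^{-2L}$, we have $\psi\le1$ at the start of every window.

Consider a bounce-free continuation of the trajectory within its current window. On it, $\zeta\ge0.9\Gamma$ and $|z|\le1.1\Gamma$. Hence $\zeta\ge|x|$, which implies $\psi(z\cos\delta)\ge\psi(z)$. Since $z_{j+1}+z_{j-1}=2z_j\cos\delta$, the sequence $w_j=W(z_j)$ is convex.

Up to $O(\delta^2)$, the number $\delta\langle g_j,v_j\rangle$ lies between $w_j-w_{j-1}$ and $w_{j+1}-w_j$. Replace $p_j$ by $1-e^{-(w_j-w_{j-1})_+}$. The differences telescope to a total of $O(\delta)$ per segment, so the law of the trajectory changes negligibly.

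The next bounce is now the first $j$ at which $w_j-\min_{i\le j}w_i$ exceeds an independent standard exponential variable, with the minimum taken along the segment. Ternary search and bisection find this index with $O(L)$ queries. The errors in the returned values affect the answer with probability $O(\delta)$. One more query gives $g_j$. ∎

### 5.4 The subroutine Draw

From now on we treat the output of Lemma 6 as exact. There will be $\mathrm{poly}(dL)$ runs, so a coupling accounts for the error.

**Lemma 7.** *Let $r\ge0$ be a quadratic with Hessian $B\succ0$ and $\min_Kr\le dL^9$. Let $d^{-1/2}\le\tau\le s_0$. There is a procedure $\mathrm{Draw}(r,c,\tau)$, of expected cost $\tilde O(d\tau)\,\varrho(r,c)$, that returns either a point or a cut $a$ at $c$ with $|a|_{B^{-1}}>\tau$. If it returns a cut with probability $p<1$, then the conditional law of a returned point is at most $\nu_r/(1-p)$.*

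*Proof.* Call a cut *steep* if $|a|_{B^{-1}}>\tau$. The vector $\nabla\ell/(dL)$ is a cut. If it is steep, return it.

Otherwise, change coordinates so that $e^{-\ell-r}$ becomes $\gamma$. Put $\Gamma=H\tau$ and $\phi=(G_c-1)_+/\tau$. Let $\bar\phi(x)=\inf_{x'}\{\phi(x')+|x-x'|\}$, which is convex, nonnegative and 1-Lipschitz. Evaluating the gradient of $\ell+r$ at the minimizer of $r$ on $K$ gives
$$\bar\phi(0)\le\mathrm{dist}(0,K)\le dL\tau+(2dL^9)^{1/2}\le\Gamma/100 .$$

Run Lemma 6 for $\bar\phi$, answering each query with a minorant of $\phi$ obtained from a cut. If the cut is not steep, this minorant has slope at most 1 and is a valid answer for $\bar\phi$. If the cut is steep, stop and return it. Make one last query at the horizontal part $x$ of the output. Return $x$ if it lies in $K$, and otherwise start a new run.

Imagine completing every interrupted run with exact answers for $\bar\phi$. The density of $x$ is then $A\gamma(x)$ on $K$ for some constant $A$, and at most $A\gamma(x)e^{-\Gamma\bar\phi(x)}$ elsewhere. Let $p_1$ and $p_2$ be the probabilities that one run returns a point and a cut. Then $A\gamma(K)\le p_1+p_2$.

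In a run with no steep cut, $\bar\phi(x)\ge\phi(x)-\eta$. Hence $1-p_2\le2\varrho A\gamma(K)$, and so $p_1+p_2\ge1/(3\varrho)$. This bounds the expected number of runs.

Finally, a returned point has law at most $(A\gamma(K)/p_1)\,\nu_r\le\nu_r/(1-p)$. ∎

If $(c,M)$ is a frame and $B\succeq M^{-1}/\tau^2$, no cut is steep. In that case Draw returns a sample of $\nu_r$.

### 5.5 Proof of Proposition 3

Write $r=r_{y,M}$, $\nu=\nu_r$ and $\Sigma=\mathrm{Cov}(\nu)$. The diameter assumption gives $0\le r\le d$ on $K$. By Lemma 4(a),
$$K\text{ has diameter at most }dL^2\text{ in }|\cdot|_{\Sigma^{-1}}.\tag{6}$$
So the second conclusion of the proposition follows from the first.

By Lemmas 5(c) and 7, the input frame yields independent samples of $\nu$ at expected cost $\tilde O(ds_0)=\tilde O(d^{15/8})$ each. By (F2), $\Sigma\preceq s_0^2M$. It therefore suffices to perform the following step $O(L)$ times.

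> **Halving step.** Given a frame $(c,M)$ with $\Sigma\preceq s^2M$ and $\sigma\le s\le s_0$, find a frame $(c',M')$ with $\Sigma\preceq(s/2)^2M'$.

Choose coordinates in which $M=I$, and put
$$\omega=L^8,\qquad k=L\omega,\qquad t_0=s^2/\omega,\qquad n_0=\min\{\lfloor t_0\tau_0^2/4\rfloor,\ dL^8\}.$$
Our choice of $\sigma$ ensures that $n_0\ge L^8$.

Every posterior below results from at most $2d+n_0$ observations. Its quadratic, evaluated at the hidden point, is at most $d$ plus half the sum of the squared noises. So the hypothesis $\min_Kr'\le dL^9$ of Lemma 7 holds w.h.p.

**Step 1: weak localization.** Draw $k$ independent points from $\nu$ and observe each with precision $I/s^2\preceq\Sigma^{-1}$. Let $\mu_1,\dots,\mu_k$ be the posteriors. Their covariances satisfy $\Sigma_i\preceq s^2I$. By Lemma 5(a) and (F6), w.h.p.
$$\frac1k\sum_i\Sigma_i+\frac{s^2}{\omega}I\succeq\frac{\Sigma}{2L}.\tag{7}$$
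Draw, with center $c$ and $\tau=s$, gives independent samples of $\mu_i$. By Lemma 5(b,c), their expected cost is $\tilde O(ds)$ each.

We carry out Steps 2–5 for every $i$. Write $\mu_i=\nu_{r_i}$.

**Step 2: trials.** Compute a point $b$ for $\mu_i$ by Lemma 4(b). W.h.p., all cuts at $b$ satisfy $a^\top\Sigma_ia\le4$.

A fresh sample of $\mu_i$ has the same joint law with the observations as the original hidden point. So $r_i\le dL^2$ at such samples w.h.p., and hence at $b$ by convexity. Lemma 5(c) gives $\varrho(r_i,b)\le2$.

By (6), $r_i\le\mathrm{poly}(dL)$ on $K$. Lemma 4(a) then gives $\Sigma_i\succeq I/\mathrm{poly}(dL)$. Thus all cuts at $b$ have norm at most $\mathrm{poly}(dL)$.

A *trial* with a matrix $A\succeq0$ is the following experiment.

1. Draw a fresh $X\sim\mu_i$ and observe it with precision $I/\omega+A$.
2. Call Draw $L$ times on the current posterior, with center $b$ and $\tau=\tau_0$. If every call returns a point, stop: the trial *succeeds*.
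3. Otherwise, take a returned cut $a$ and observe $X$ along $a/\tau_0$. If $n_0$ cuts have now been used, stop: the trial *fails*. If not, return to item 2.

Draw sees $X$ only through the observations, so Lemma 5 applies to a trial. The matrix $\Delta=\sum aa^\top/\tau_0^2$ formed from its cuts satisfies
$$\mathrm{tr}(\Delta\Sigma_i)\le t_0.\tag{8}$$
Each cut is steep, so it at least doubles the determinant of the Hessian of the posterior's quadratic.

**Step 3: compression.** We want later trials to benefit from the cuts of failed trials. Simply adding up these cuts could reveal too much about $X$ in some direction, so we first remove a part of low rank.

Let $D$ be a sum of $n$ matrices satisfying (8). Draw $nL^3$ fresh independent pairs $X,X'\sim\mu_i$, and form the vectors $w=D^{1/2}(X-X')/\sqrt2$. Let $P$ be the orthogonal projection onto the complement of their span. The *compression* of $D$ is $\hat D=D^{1/2}PD^{1/2}$. W.h.p.,
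$$0\preceq\hat D\preceq D,\qquad\mathrm{rank}(D-\hat D)\le nL^3,\qquad\hat D\preceq t_0\Sigma_i^{-1}.\tag{9}$$

Only the last claim needs proof. We have $\mathbb E|w|^2\le nt_0$. By Markov's inequality and the fourth-moment bound from (F1), discarding the event $|w|^2>Lnt_0$ loses at most half of $\mathbb Eww^\top$. Apply (F6) to the truncated matrices and multiply by $P$ on both sides. This gives
$$\|PD^{1/2}\Sigma_iD^{1/2}P\|\le4t_0/L\le t_0 .$$
The left side equals $\|\Sigma_i^{1/2}\hat D\Sigma_i^{1/2}\|$.

**Step 4: stages.** Start with $A_0=0$. Stage $p+1$ runs $k$ independent trials with the matrix $A_p$. If all of them succeed, we stop. Otherwise, let $\Delta_{p+1}$ be the matrix of one failed trial.

The matrices $A_p$ are maintained by the binary-counter method of Bentley and Saxe [21]. Split $\{1,\dots,p\}$ into consecutive blocks whose lengths are the powers of two in the binary expansion of $p$, largest first. When a block first appears, compress the sum of its matrices $\Delta_j$. Let $A_p$ be the sum of the compressions of the current blocks. The blocks compressed during the first $p$ stages have total length at most $p(1+\log_2p)$.

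To bound the number of stages, follow the quantity
$$\log\det(\nabla^2r_i+I/\omega+A_p).$$
As long as $p\le dL$, all the matrices involved have eigenvalues in $[e^{-L},e^L]$. The passage from $p$ to $p+1$ consists of three changes.

- Adding $\Delta_{p+1}$ increases the quantity by at least $n_0\log2$.
- Undoing the compressions of the blocks that merge cannot decrease it.
- Compressing the new block, of length $n$, decreases it by at most $2nL^4$. This follows from (9) and eigenvalue interlacing.

After $p$ failed stages we therefore have $pn_0\log2-2pL^5\le2dL$. Thus
$$p\le4dL/n_0.\tag{10}$$

By (8) and (9), every trial has precision at most $Lt_0\Sigma_i^{-1}$. Its final posterior, whether it succeeds or fails, has covariance at most $\omega I$. Let $\Sigma_{i1},\dots,\Sigma_{ik}$ be these covariances in one stage. Lemma 5(a) and (F6) show that w.h.p.
$$\frac1k\sum_j\Sigma_{ij}+I\succeq\frac{\omega}{2L^2s^2}\,\Sigma_i.\tag{11}$$
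By a union bound, (11) holds in every stage. In particular it holds in the last stage, where all trials succeed. From now on, $\Sigma_{ij}$ and $m_{ij}$ denote the posterior covariances and means in that stage.

**Step 5: estimation.** Fix a small universal constant $p_0$. A successful trial ends with $L$ calls that all return points. So, w.h.p., Draw returns a cut with probability at most $p_0$ on its final posterior.

By Lemma 7, the returned points have density at most $1/(1-p_0)$ with respect to this posterior. By (F1) and Cauchy–Schwarz, their standardized first and second moments in every direction are within $C\sqrt{p_0}$ of those of the posterior.

Make $dL^4$ further calls, and let $\hat m_{ij}$ and $\hat\Sigma_{ij}$ be the empirical mean and covariance of the returned points. By (F3) and matrix concentration [19], w.h.p.
$$\tfrac12\Sigma_{ij}\preceq\hat\Sigma_{ij}\preceq2\Sigma_{ij},\qquad|\hat m_{ij}-m_{ij}|_{\Sigma_{ij}^{-1}}\le\tfrac12.\tag{12}$$

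**Step 6: the new frame.** Set
$$S=I+\frac1{k^2}\sum_{i,j}\hat\Sigma_{ij},\qquad M'=\frac{S}{8\sqrt\omega},\qquad c'=\frac c2+\frac1{2k^2}\sum_{i,j}\hat m_{ij}.$$
Combining (7), (11) and (12) gives $S\succeq\omega\Sigma/(8L^3s^2)$. Hence
$$\Sigma\preceq(64/L)\,s^2M'\preceq(s/2)^2M'.$$

To see that $(c',M')$ is a frame, take a unit vector $u$ and let $h=\max_K\langle u,\cdot\rangle$. The old frame gives $h-\langle u,c\rangle\ge1$. By (F1), (12) and $\hat\Sigma_{ij}\preceq2\omega I$,
$$h-\langle u,\hat m_{ij}\rangle\ge\tfrac12|u|_{\Sigma_{ij}}\ge\frac{u^\top\hat\Sigma_{ij}u}{4\sqrt\omega}.$$
Averaging these inequalities yields
$$h-\langle u,c'\rangle\ge\tfrac14+u^\top M'u\ge|u|_{M'}.$$
This is the required inclusion.

**Cost.** By (10), there are $\tilde O(1+d/n_0)$ trials and samples of the $\mu_i$, including those used for compression. The samples cost
$$\tilde O\Big(ds+\frac{d^2}{s\tau_0^2}\Big)\le\tilde O\Big(ds_0+\frac{d^2}{\sigma\tau_0^2}\Big)=\tilde O(d^{15/8}).$$
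Each trial makes at most $Ln_0$ calls to Draw. Together with Step 5, this gives $\tilde O(d)$ calls with $\tau=\tau_0$. By Lemma 5(b), the ratio $\varrho(\cdot,b)$ has mean at most 2 at each step of a trial, including its last. These calls therefore cost $\tilde O(d^2\tau_0)=\tilde O(d^{15/8})$ in expectation.

We abort after a fixed $\mathrm{poly}(dL)$ number of queries, so the exceptional events contribute negligibly to the expected cost. ∎

### 5.6 Proof of Theorem 1

**Growth step.** Let $K_j=K\cap2^j\mathbb B$, so that $K_j\subset K_{j+1}\subset2K_j$. A frame for $K_j$ is a frame for $K_{j+1}$, and the diameter at most doubles. By induction, the hypothesis of Proposition 3 holds at every call to Round.

**Centering step.** Let $r^{(i)}$ be the quadratic $r_{y,M}$ after $i$ repetitions. Define $\kappa_0=d$ and $\kappa_{i+1}=(\kappa_i+1)/4$. We claim that w.h.p.
$$\pi(r^{(i)}>\kappa_i)\le ie^{-L}.$$
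This holds for $i=0$. If it holds for $i$, then every event $E$ satisfies
$$\pi(E)\le ie^{-L}+e^{\kappa_i}\,\nu_{r^{(i)}}(E).$$
Let $\Sigma=\mathrm{Cov}(\nu_{r^{(i)}})$. Apply (F3) to $\nu_{r^{(i)}}$ with $u=\kappa_i+L$, and to the sample $y'$ with $u=L$. Outside a set of $\pi$-mass $(i+1)e^{-L}$, we get
$$|x-y'|_{\Sigma^{-1}}\le C(\sqrt d+\kappa_i+L).$$
The new frame satisfies $M^{-1}\preceq\sigma^2\Sigma^{-1}$. For such $x$, using $\kappa_i\le d$,
$$r^{(i+1)}(x)\le\frac{C(\sqrt d+\kappa_i+L)^2}{dL^6}\le\kappa_{i+1}.$$
This proves the claim. After $L$ repetitions, $\pi(r>1)\le Le^{-L}$.

**Accept-reject step.** Each proposal is accepted with probability at least $1/e$. The output has density proportional to $\pi\min\{e^{-r},e^{-1}\}$, which is within $Le^{-L}$ of $\pi$ in total variation. Here $\varrho\le2$, so $O(L)$ runs of the billiard suffice w.h.p.

**Query count.** The first two steps make $O(L)$ calls to Round and have expected cost $\tilde O(d^{15/8})$. Restart them whenever they exceed ten times this bound, at most $L$ times. W.h.p. some attempt finishes and every finished attempt is correct. This gives a deterministic query bound. For large $C_0$, the total error is below $\epsilon$.

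**Membership queries.** The algorithm accesses $K$ only through membership tests and cuts of accuracy $e^{-O(L)}$. Lee, Sidford and Vempala [22] simulate a separation query, with error and failure probability $\eta$, by $O(d\log(dR/\eta))$ membership queries. Moving the returned hyperplane outward by $\eta$ gives a valid cut. The proof of Lemma 6 allows such independently randomized answers, by conditioning on their randomness at each step. The total is $\tilde O(d^{23/8})$ membership queries. ∎

### 5.7 Proof of Theorem 2

The target is the $x$-marginal of the density proportional to $e^{-t}\mathbf 1\{f(x)\le t\}$. Let $V=\mathrm{vol}\{f\le2d\}$. The total mass is at least $Ve^{-2d}$.

For $t\ge2d$, convexity and $f(0)\le d$ give $\{f\le t\}\subset(t/d)\{f\le2d\}$. Since $(t/d)^d\le e^{t/2}$, the mass above level $T$ is at most $2Ve^{-T/2}$. Truncating at $T=4d+2\log(4/\epsilon)$ therefore loses probability at most $\epsilon/2$.

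The body $K=\{(x,t):f(x)\le t\le T\}$ contains the unit ball around $(0,2d)$. It lies in the concentric ball of radius $T(1+R/d)$. With $\ell(x,t)=t$, it satisfies (A) after a translation. A first-order query answers a separation query, and an evaluation answers a membership query. Apply Theorem 1 with accuracy $\epsilon/2$. ∎

## 6 Discussion

We have shown that convexity and crude growth bounds suffice to sample with $\tilde O(d^{15/8})$ gradients or $\tilde O(d^{23/8})$ evaluations. This answers the convex case of the question raised in [1]. The algorithm never estimates the covariance of the target to within a constant factor, which is how it avoids the cost of rounding. Its logarithmic factors are large, and we make no claim of practical efficiency.

We do not prove that the exponent is optimal. The first-order complexity now lies between order $d$ and $\tilde O(d^{15/8})$, and it remains open whether sampling can match the $\tilde O(d)$ cost of convex optimization. Two steps of the proof seem open to improvement. The factor $\sqrt d$ in $s_0$ pays for possible movement of the mean between consecutive targets. The compression step uses full samples only to detect a few directions of large variance. A polynomial saving in either step would lower the exponent.

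## References

1. E. M. Khribch, G. Deligiannidis, D. Paulin. On mixing times of Metropolized algorithm with optimization step (MAO): a new framework. arXiv:2112.00565, 2021.
2. OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, 2026.
3. Y. Kook, S. Vempala. Thin-shell stability of Gaussian cooling: logconcave sampling with sesteric complexity from a cold start. arXiv:2609.15884, 2026.
4. L. Lovász, S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. FOCS, 2006.
5. H. Jia, A. Laddha, Y. T. Lee, S. Vempala. Reducing isotropy and volume to KLS: faster rounding and volume algorithms. J. ACM, 2026.
6. Y. Kook, S. Vempala. Sampling and integration of logconcave functions by algorithmic diffusion. STOC, 2025.
7. Y. P. Liu, R. Peng, A. Stepin, C. Tang. Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706, 2026.
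8. S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.
9. S. Vempala. A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model. arXiv:2609.30215, 2026.
10. A. Pakman, L. Paninski. Exact Hamiltonian Monte Carlo for truncated multivariate Gaussians. J. Comput. Graph. Statist., 2014.
11. A. Bouchard-Côté, S. Vollmer, A. Doucet. The bouncy particle sampler. J. Amer. Statist. Assoc., 2018.
12. J. Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. Preprint, 2026.
13. A. Eberle, F. Lörler. Space-time divergence lemmas and optimal non-reversible lifts of diffusions on Riemannian manifolds with boundary. Preprint, 2024.
14. R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geom. Funct. Anal., 2013.
15. G. Paouris. Concentration of mass on convex bodies. Geom. Funct. Anal., 2006.
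16. B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. Ars Inveniendi Analytica, 2023.
17. R. Eldan, J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. Geometric Aspects of Functional Analysis, 2014.
18. P. Bizeul, B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. Preprint, 2025.
19. J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
20. R. McCann. A convexity principle for interacting gases. Adv. Math., 1997.
21. J. Bentley, J. Saxe. Decomposable searching problems I: static-to-dynamic transformation. J. Algorithms, 1980.
22. Y. T. Lee, A. Sidford, S. Vempala. Efficient convex optimization with membership oracles. COLT, 2018.
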